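# Band Structure of the Optimal Portfolio Policy with Fixed and Proportional Transaction Costs: A Proof for Large Wealth and Counterexamples for Small Wealth

Claude

*Autonomous unpublished manuscript*

We study optimal consumption with one stock, power utility of exponent $\gamma\in(0,1)$, no borrowing or shortselling, and positive fixed and proportional transaction costs. Computations have long suggested that the optimal policy is a band policy: wait between two curves, and otherwise trade to one of two inner curves. We prove that this is exactly true above a finite level of wealth, and we locate the four curves asymptotically. We assume that the Merton proportion lies in $(0,1)$, that the discount rate exceeds $\gamma$ times the stock drift, and that, without the fixed cost, optimal consumption differs from interest income on the two trading boundaries. We also prove that the restriction to large wealth cannot be dropped: if the discount rate exceeds the stock drift, the sell region is disconnected.

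## 1. INTRODUCTION

Chancelier, Øksendal, and Sulem [6] solved numerically the portfolio problem with fixed and proportional transaction costs formulated in [12]. They found a buy region and a sell region, separated from a no transaction region by two curves, and two further curves on which all trades end. This paper investigates whether the optimal policy really has this form.

The value function is characterized as a viscosity solution in [12], and in greater generality in [2], where the same picture is presented as the expected one. Band policies have been derived when the problem reduces to one dimension, as with exponential utility [11] or a fee proportional to wealth [9]. No such reduction is available here. The asymptotic theory of small fixed costs [1, 2, 10] gives expansions of the value and nearly optimal policies, but does not determine the shape of the optimal one. For terminal wealth problems, optimal strategies are constructed in [4, 5] and their trading regions are studied numerically. To our knowledge, the picture of [6] had been neither proved for large wealth nor disproved.

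The difficulty is the following. If the best portfolio available at a given wealth jumps as wealth varies, the obstacle in the quasi-variational inequality can have a convex kink. It is never optimal to stop on such a kink. So an arbitrarily small kink can open a channel of inaction through a trading region, and no expansion of the value function can exclude this. A narrow continuation strip of similar appearance has been observed numerically, in a different model, in [3].

Section 2 describes the problem and states the two results. Section 3 gives estimates of the value function. In Section 4, we prove that kinks are absent for large wealth, and deduce the band structure there (Theorem 2.2). The hypotheses are (2.3) and (2.6) below, and they hold for the parameters of [6]. In Section 5, we prove that the sell region is disconnected when, in addition, the discount rate exceeds the stock drift (Theorem 2.3).

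The main new step is in Subsection 4.3. On the scale of one trade, the waiting time until the next trade has infinite mean, and it spreads out a kink faster than the optimization can sharpen it. This is similar in spirit to eventual regularization for supercritical nonlocal equations [14]. The use of correctors and comparison in Subsection 4.1 is familiar from small cost asymptotics [1, 15].

We do not treat a zero proportional cost, a Merton proportion outside $(0,1)$, or parameters for which (2.6) fails. The wealth threshold that we obtain is not explicit.

## 2. THE PORTFOLIO PROBLEM AND ITS OPTIMAL POLICY

**2.1. Fixed and proportional transaction costs.** The position $Z=(X,Y)$ consists of the amounts held in the bank and in the stock, and must remain in $\mathcal S_+=[0,\infty)^2$. Between trades,
$$dX=(rX-c)\,dt,\qquad dY=\alpha Y\,dt+\sigma Y\,dW,$$
where $c\ge0$ is an adapted consumption rate and $W$ is a Brownian motion. For $z=(x,y)$, put
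$$|z|=x+y,\qquad w_B=x+(1+\lambda)y,\qquad w_S=x+(1-\lambda)y,\qquad p_i=1-x/w_i\quad(i=B,S).$$
Thus, $p_i$ is the fraction of wealth held in the stock, valued at the ask or the bid price.

Trades take place at stopping times that do not accumulate. A trade leads from $z$ to a point $z'=(x',y')\in\mathcal S_+$ with
$$x'=\min\{w_B(z)-(1+\lambda)y',\ w_S(z)-(1-\lambda)y'\}-k.\tag{2.1}$$
It is a *purchase* (type $B$) if $y'\ge y$ and a *sale* (type $S$) if $y'\le y$. Every trade lowers each $w_i$ by at least $k$, with equality exactly for trades of type $i$. Apart from the fee, trades move in the directions $e_B=(-1-\lambda,1)$ and $e_S=(1-\lambda,-1)$.

The performance of a strategy and the value function are
$$J=E[I_\infty],\qquad I_t=\int_0^te^{-\delta s}\frac{c^\gamma(s)}\gamma\,ds,\qquad V(z)=\sup J.\tag{2.2}$$
Throughout, we assume that
$$r>0,\quad k>0,\quad 0<\gamma<1,\quad 0<\lambda<1,\quad\delta>\gamma\alpha,\quad \pi:=\frac{\alpha-r}{(1-\gamma)\sigma^2}\in(0,1).\tag{2.3}$$

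Let $\mathcal MV(z)$ be the supremum of $V(z')$ over all trades from $z$, with $\sup\varnothing=-\infty$. A trade is *optimal* if $V(z')=V(z)$. The *buy region* $B$ and the *sell region* $S$ are the sets where some purchase, respectively some sale, is optimal. The rest of $\mathcal S_+$ is the *no transaction region* $NT$. Finally, put
$$\mathcal L\varphi=\sup_{c\ge0}\Big\{-\delta\varphi+(rx-c)\varphi_x+\alpha y\varphi_y+\tfrac12\sigma^2y^2\varphi_{yy}+\frac{c^\gamma}\gamma\Big\}.$$

**2.2. The problem without fixed cost.** By (2.3), Merton's consumption rate
$$m=\frac{\delta-\gamma r-\gamma\pi(\alpha-r)/2}{1-\gamma}$$
is positive. Let $\bar V$ be the value function when $k=0$ and continuous trading is allowed. We use the following known result; see [7, 13] and [8, Section 2 and Theorem 1 of the arXiv version].

**Proposition 2.1.** *On $\mathcal S_+\setminus\{0\}$, the function $\bar V$ is positive, $C^2$, and homogeneous of degree $\gamma$, with $\bar V_x>0$. There are constants $A_B,A_S>0$ and $0<p_B^*<\pi<p_S^*<1$ such that $\bar V=A_Bw_B^\gamma$ where $p_B\le p_B^*$, and $\bar V=A_Sw_S^\gamma$ where $p_S\ge p_S^*$. In the open wedge between these two cones,*
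$$\mathcal L\bar V=0,\qquad(1-\lambda)\bar V_x<\bar V_y<(1+\lambda)\bar V_x.$$

We call the rays $\{p_i=p_i^*\}$ the *edges*. Define
$$\eta_S=\log(y/x)+\text{const},\qquad\eta_B=\log(x/y)+\text{const},\tag{2.4}$$
with the constants chosen so that $\eta_i$ vanishes on edge $i$. Then $\partial_{e_i}\bar V=0$ where $\eta_i\ge0$, and $\partial_{e_i}\bar V<0$ where $\eta_i<0$.

The restriction of $\bar V$ to the closed wedge is smooth away from the origin, since its angular profile solves a regular ordinary differential equation. As $\mathcal L\bar V=0$ on the edges, a direct computation gives
$$\mathcal L(A_iw_i^\gamma)=-\tfrac12\gamma(1-\gamma)\sigma^2A_iw_i^\gamma\big[(p_i-\pi)^2-(p_i^*-\pi)^2\big].\tag{2.5}$$

Let $\bar c=\bar V_x^{1/(\gamma-1)}$ be the optimal consumption rate. Our nondegeneracy condition is
$$\bar c(x,y)\ne rx\quad\text{on both edges}.\tag{2.6}$$
*If $m\ge r$, then $\bar c>rx$ on the whole closed wedge, so (2.6) holds.* Indeed, $q=\bar V_y/\bar V_x$ lies in $[1-\lambda,1+\lambda]$. Euler's identity and comparison with frictionless trading at $q$ times the stock price give
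$$\bar c^{\gamma-1}(x+qy)=\gamma\bar V\le m^{\gamma-1}(x+qy)^\gamma,$$
so that $\bar c\ge m(x+qy)$. For the parameters of [6], we have $\pi\approx0.635$ and $m\approx0.107>r=0.07$.

**2.3. Main results.**

**Theorem 2.2.** *Suppose that (2.3) and (2.6) hold. Then there exist a constant $K$ independent of $k$, continuous functions $\Gamma_B,\Gamma_S$ on $[0,\infty)$ with $\Gamma_B<\Gamma_S$ on $(0,\infty)$, and $C^\infty$ curves $\Delta_B,\Delta_S\subset NT$ with the following properties.*

(a) *In the set $\{|z|\ge Kk\}$,*
$$B=\{y\le\Gamma_B(x)\},\qquad NT=\{\Gamma_B(x)<y<\Gamma_S(x)\},\qquad S=\{y\ge\Gamma_S(x)\}.$$

(b) *The curve $\Delta_i$ meets each line $w_i=w\ge(K-1)k$ exactly once. At a point $z$ of region $i$ with $|z|\ge Kk$, the optimal trade is unique. It leads to the point of $\Delta_i$ where $w_i=w_i(z)-k$.*

(c) *Put $\varepsilon_i=(k/w_i)^{1/3}$ and*
$$\beta_i=\left(\frac{3\,(p_i^*)^2(1-p_i^*)^2}{4(1-\gamma)\,|p_i^*-\pi|}\right)^{1/3}.$$
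*Then, as $|z|/k\to\infty$,*
$$\begin{aligned}p_B&=p_B^*-\beta_B\varepsilon_B+O(\varepsilon_B^2)\ \text{ on }y=\Gamma_B(x),&\quad p_B&=p_B^*+\beta_B\varepsilon_B+O(\varepsilon_B^2)\ \text{ on }\Delta_B,\\ p_S&=p_S^*+\beta_S\varepsilon_S+O(\varepsilon_S^2)\ \text{ on }y=\Gamma_S(x),&\quad p_S&=p_S^*-\beta_S\varepsilon_S+O(\varepsilon_S^2)\ \text{ on }\Delta_S.\end{aligned}$$

**Theorem 2.3.** *Suppose that (2.3) holds and $\delta>\alpha$. Then $S$ is disconnected. Moreover, with $y_0=k/((1-\gamma)(1-\lambda))$, there exist $y_2>y_1>y_0$ such that*
$$(0,y_0)\in S,\qquad(0,y_1)\in NT,\qquad(0,y)\in S\ \text{ for all }y\ge y_2.$$

Note that $\delta>\alpha$ implies $m>r$. For all these parameters, the band structure is therefore true for large wealth and false globally. Theorem 2.3 does not cover the parameters of [6], where $\delta<\alpha$.

## 3. ESTIMATES OF THE VALUE FUNCTION

By scaling, we take $k=1$ from now on. The letter $C$ denotes positive constants that may change from line to line. The symbols $O$ and $o$ refer to $|z|\to\infty$ and are uniform in the regions indicated.

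Since $e^{-\alpha t}|Z_t|$ is a supermartingale for every strategy, we have $E[e^{-\gamma\alpha\tau}|Z_\tau|^\gamma]\le|z|^\gamma$ for all stopping times $\tau$. Terminal terms are taken to be zero on $\{\tau=\infty\}$. Also, $V\le\bar V\le C|z|^\gamma$.

**3.1. Continuity and dynamic programming.**

**Lemma 3.1.** *The function $V$ is continuous on $\mathcal S_+$ and nondecreasing in $x$ and $y$. For $a\ge1$ and $0<h\le1/2$,*
$$V(az)\ge a^\gamma V(z),\qquad V((1-h)z)\ge(1-Ch)V(z).\tag{3.1}$$

**Proof.** Monotonicity is clear. The first inequality follows by multiplying a strategy by $a$.

For the second, take a strategy $Z$ from $z$ with first trade at time $\tau$. Start from $(1-h)z$ and consume $(1-h)c$ up to $\tau$. Then wait, without consuming, until $w_B$ reaches the level
$$\Big(1+\frac{2\lambda h}{1-\lambda}\Big)w_B(Z_{\tau-}).$$
The cash has not decreased during the wait, and $(1+\lambda)w_S=(1-\lambda)w_B+2\lambda x$. Hence, $w_S\ge w_S(Z_{\tau-})$ at this moment as well. By (2.1), one trade now leads to a position at least $Z_\tau$. From there, we follow the original strategy with a delay.

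During the wait, $e^{-\delta t}w_B^\nu$ is a bounded submartingale for $\nu=\max(1,\delta/r)$. So the conditional expectation of the discount factor of the delay is at least $1-Ch$. This proves (3.1).

Monotonicity and (3.1) give lower semicontinuity everywhere and continuity off the axes. Continuity at the origin follows from $V\le\bar V$. It remains to show that $\limsup_{h\downarrow0}V(z+(h,h))\le V(az)$ for $z\ne0$ on an axis and $a>1$.

Take a strategy from $z+(h,h)$ with first trade at $\tau$. Start from $az$ and, up to $\tau$, consume the same amount if $x>0$, and nothing if $x=0$. This loses $O(h^\gamma)$. Let $\Omega_0$ be the event that the stock price, started at $1$, stays in $[1/n,n]$ on $[0,T]$. For small $h$, on $\Omega_0\cap\{\tau\le T\}$, our values of $w_B$ and $w_S$ at time $\tau-$ are at least those of the given strategy, so we can join it. On the complement, its expected utility after $\tau$ is at most $Ce^{(\gamma\alpha-\delta)T}+CP(\Omega_0^c)^{1-\gamma}$. This is arbitrarily small, uniformly in the strategy. □

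It follows that $\mathcal MV$ is upper semicontinuous, that its supremum is attained when a trade is possible, and that $NT=\{V>\mathcal MV\}$ is relatively open.

We use the dynamic programming principle and the viscosity property in their standard form for a continuous value function (see [2, 12]). For every strategy and every stopping time $\tau$,
$$J\le E[I_\tau+e^{-\delta\tau}V(Z_\tau)]\le V(z),\tag{3.2}$$
where $Z_\tau$ may be taken before or after a trade at $\tau$. For a $C^2$ function $\varphi$ with $\varphi_x>0$:

- if $\varphi$ touches $V$ locally from below at an interior point, then $\mathcal L\varphi\le0$ there;
- if $\varphi$ touches $V$ locally from above at a point of $NT$, possibly on an axis, then $\mathcal L\varphi\ge0$ there.

Applying (3.2) to the strategy that only consumes the interest, and using $V_y\ge0$, we see that $V$ is locally semiconcave in $y>0$ for every $x\ge0$:
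$$y^2V_{yy}\le2\delta V/\sigma^2\quad\text{in the sense of distributions.}\tag{3.3}$$

**3.2. Comparison with the problem without fixed cost.** Let
$$\bar L\varphi=-\delta\varphi+(rx-\bar c)\varphi_x+\alpha y\varphi_y+\tfrac12\sigma^2y^2\varphi_{yy}.$$

**Lemma 3.2.** $0\le\bar V(z)-V(z)\le C|z|^{\gamma-2/3}$ *for* $z\neq0$.

**Proof.** On the closed wedge, $\bar L\bar V=-\bar c^\gamma/\gamma<0$ and $\bar L\bar V_x=-r\bar V_x<0$. By the concavity of the geometric mean, $\Psi=\bar V^{1/3}\bar V_x^{2/3}$ satisfies $\bar L\Psi<0$. It is homogeneous of degree $\gamma-2/3$, and $\partial_{e_i}\Psi=0$ on edge $i$ because $\bar V$ is $C^2$. After a small smooth perturbation of the same degree, we have $\Psi>0$, $\bar L\Psi<0$, and $\partial_{e_i}\Psi<0$ on edge $i$.

Start in the wedge and consume $\bar c$. On reaching edge $i$ at a point $z$, trade to $z+|z|^{2/3}e_i-(1,0)$. Stop when $|Z|\le n_0$, where $n_0$ is a large constant.

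Since $\partial_{e_i}\bar V=\partial_{e_i}^2\bar V=0$ on the edge, such a trade lowers $\bar V$ by at most $C|z|^{\gamma-1}$. It lowers $\Psi$ by at least $C^{-1}|z|^{\gamma-1}$. So, for large $M$, the function $\Phi=\bar V-M\Psi$ does not decrease at trades, and $\Phi\le0$ for $|z|\le n_0$. As $\bar L\Phi+\bar c^\gamma/\gamma\ge0$ and $\delta>\gamma\alpha$, Itô's formula gives $V\ge\Phi$ in the wedge.

From outside the wedge, for large $|z|$, one trade leads into it and lowers $\bar V$ by $O(|z|^{\gamma-1})$. For bounded $|z|$, the estimate follows from $V\ge0$. □

We next describe how to rescale a strategy without changing the fee. A sale that does not increase the cash can be deleted, so we only consider strategies without such sales. Define
$$R_t=\prod\frac{w}{w-1}\ \ge1.$$
The product runs over the trades up to time $t$, and $w$ is the value of $w_i$ just before a trade of type $i$. Then $RZ$, with consumption $Rc$, is a strategy for the problem without fixed cost.

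Similarly, as long as $1+hR>0$,
$$(1+hR)Z,\ \text{ with consumption }(1+hR)c,\ \text{ is attainable from }(1+h)z\text{ with fee }1.\tag{3.4}$$
Indeed, each rescaled trade lowers the relevant $w_i$ by exactly $1$. Its type can change only when $h<0$ and the original trade is a purchase. In that case, the new position is below the old one in both coordinates, so no trade is needed and the surplus is set aside.

Let $\tau_R$ be the time of the first trade that makes $R>2$, and let $\tau\le\tau_R$ be a stopping time. On $\{\tau=\tau_R\}$, we let $Z_\tau$ and $R_\tau$ denote the values *before* that trade. Then
$$\begin{aligned}E\Big[\int_0^\tau(R-1)\,dI+e^{-\delta\tau}|Z_\tau|^\gamma\big(R_\tau-1+\mathbb I_{\{\tau=\tau_R\}}\big)\Big]\qquad\\ \le C\Big(E\Big[\int_0^\tau R^\gamma dI+e^{-\delta\tau}\bar V(R_\tau Z_\tau)\Big]-J\Big).\end{aligned}\tag{3.5}$$
To see this, bound $J$ by (3.2), using the position after the trade. On $\{\tau<\tau_R\}$, we have $V(Z_\tau)\le R_\tau^{-\gamma}\bar V(R_\tau Z_\tau)$. On $\{\tau=\tau_R\}$, the value of $V$ after the trade is at most $2^{-\gamma}\bar V(R_\tau Z_\tau)$.

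Put $V^h(z)=e^{-\gamma h}V(e^hz)$.

**Lemma 3.3.** *For $|h|\le1$, the function $h\mapsto V^h(z)$ is nondecreasing and Lipschitz with constant $C|z|^{\gamma-2/3}$. In every cone $C_0^{-1}\le y/x\le C_0$, for large $|z|$, the function $V$ is locally Lipschitz and*
$$|\nabla V-\nabla\bar V|\le C|z|^{\gamma-4/3}\quad\text{a.e.}\tag{3.6}$$

**Proof.** Take $\tau=\tau_R$. The right side of (3.5) is at most $C(\bar V(z)-J)$. By (3.1), (3.2), and (3.4), for $0<h\le1/4$,
$$\begin{aligned}V((1-h)z)&\ge E\Big[\int_0^\tau(1-hR)^\gamma dI+e^{-\delta\tau}V((1-hR_\tau)Z_\tau)\Big]\\&\ge(1-h)^\gamma J-Ch(\bar V(z)-J).\end{aligned}$$
Let $J\to V(z)$. With Lemma 3.2 and (3.1), this gives the first assertion.

By (3.3) and Lemma 3.2, difference quotients in $y$ with step $|z|^{2/3}$ give (3.6) for $V_y$. The estimate for $V_x$ then follows from $xV_x+yV_y=\gamma V+O(|z|^{\gamma-2/3})$. □

**3.3. A first localization of the optimal trades.** The two edges are treated in the same way. We fix $i$ and drop it from $w,p,p^*,\eta,A$. Put
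$$\omega=\log w,\qquad\varepsilon=e^{-\omega/3},\qquad V=w^\gamma f(\omega,\eta).$$
We also use the coordinates $(\omega,p)$, which are smooth up to the axes.

We have $\omega=\log x+\ell(\eta)$, where $\ell$ is smooth and $|\ell'|=p$. Thus, $\partial_\omega$ acts along rays, $\partial_\eta$ acts along the lines of trade, and
$$D=\partial_\eta+\ell'(\eta)\partial_\omega$$
acts along the *vertical lines* $x=\text{const}$. The operator $\mathcal L$ becomes
$$\mathcal N[f]:=w^{-\gamma}\mathcal L(w^\gamma f)=\tfrac12\sigma^2D^2f+\mathcal E(\eta,f,f_\omega,Df).\tag{3.7}$$
The only nonlinearity in $\mathcal E$ is the convex function
$$H(P)=rP+\frac{1-\gamma}\gamma P^{\gamma/(\gamma-1)}$$
of $P=x^{1-\gamma}(w^\gamma f)_x$, and $P$ is linear in $(f,f_\omega,Df)$. Moreover, $\partial\mathcal E/\partial f_\omega=H'(P)=r-c/x$, where $c$ is the maximizing consumption rate.

Define $G(\omega)=\max_\eta f(\omega,\eta)$, with the axes included. We call a point where this maximum is attained a *maximizer*. By Lemmas 3.2 and 3.3,
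$$G=A+O(\varepsilon^2),\qquad0\le f_\omega\le C\varepsilon^2,\qquad0\le G'\le C\varepsilon^2.$$

Let $\omega^-=\log(w-1)$. A trade of type $i$ from $(\omega,\eta)$ ends at a point $z'=(\omega^-,\eta')$, and
$$w^{-\gamma}V(z')=(1-\gamma\varepsilon^3)f(\omega,\eta')+O(\varepsilon^5).\tag{3.8}$$
For bounded $\eta$, the attainable values of $\eta'$ form a half-line with upper endpoint $\eta+O(\varepsilon^3)$. Since every trade lowers $w$ by at least $1$,
$$w^{-\gamma}\mathcal MV\le\hat G(\omega):=(1-\varepsilon^3)^\gamma G(\omega^-)=G(\omega)-\gamma A\varepsilon^3+O(\varepsilon^5).\tag{3.9}$$
Suppose that the maximizers on the line $\omega^-$ can be reached by trades of type $i$. Then equality holds in (3.9), and only these trades can be optimal, because $w^\gamma G$ is strictly increasing in $w$.

By (2.5), $\mathcal N[A]\le-C^{-1}|p-p^*|$ for $\eta\ge0$. The viscosity property therefore gives the following test.

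**(T)** *If, at a point of $NT$, $f$ is touched from above by a function of $(\omega,p)$ that differs from $A$ by $O(\varepsilon)$ in $C^2$, then $\eta\le C\varepsilon$ at that point.*

**Lemma 3.4.** *For large wealth, every maximizer satisfies $-o(1)\le\eta\le C\varepsilon$. Every optimal trade of type $i$ starts and ends in $\{\eta\ge-o(1)\}$.*

**Proof.** The lower bound for maximizers follows from Lemma 3.2. Let $(\omega_0,p_0)$ be a maximizer, and maximize
$$f-M\varepsilon(\omega_0)\big[(\omega-\omega_0)^2+(p-p_0)^2\big]$$
over $|\omega-\omega_0|\le1$, $0\le p\le1$. At a maximum point, the penalty is at most $G(\omega)-G(\omega_0)\le C\varepsilon^2|\omega-\omega_0|$. So this point is within $C\varepsilon/M$ of $(\omega_0,p_0)$. For a large constant $M$, we have there
$$f\ge G(\omega_0)\ge G(\omega)-C\varepsilon^3/M>\hat G(\omega).$$
The point lies in $NT$, and (T) gives the upper bound.

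This holds for both edges. By the remark following (3.9), it proves the second assertion for trades that start in $\{\eta_j\ge2C\varepsilon\}$, $j=B,S$. All other starting points $z$ lie in a fixed cone as in Lemma 3.3.

Let $z'$ be the end of an optimal trade of type $i$ from such a point, and put $\hat z=z'+(1,0)$. Then $\bar V(\hat z)\ge\bar V(z)-o(|z|^\gamma)$. Fix $\varrho>0$ and suppose that $\eta(\hat z)\le-2\varrho$. Since $\bar V$ decreases strictly along $e_i$ where $\eta<0$, for large wealth the segment $[z,\hat z]$ has length $o(|z|)$ and lies in $\{\eta\le-\varrho\}$. Now (3.6) gives $V(z')<V(\hat z)\le V(z)$, a contradiction. □

From here to the end of Section 4, we assume (2.6), and $\rho>0$ is a sufficiently small constant.

**Lemma 3.5.** *For large wealth, $f$ is smooth in $NT\cap\{|\eta|<4\rho\}$. On $\{-3\rho\le\eta\le-\rho\}$, every derivative of $f-w^{-\gamma}\bar V$ is $O(\varepsilon^2)$.*

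**Proof.** By (3.6) and (2.6), on $\{|\eta|<4\rho\}$ the values of $P$ lie in a compact interval on which $H'\ne0$. This applies both to $f$ and to any test function touching it. Modify $H$ outside this interval so that it remains smooth and convex, with $|H'|$ bounded above and away from zero.

In the variables $(\log x,\eta)$, the equation $\mathcal N[f]=0$ can then be solved for $f_\omega$. It becomes a uniformly parabolic equation, with time $\pm\log x$ and a smooth nonlinearity that is convex or concave in $D^2f$. Lipschitz viscosity solutions of such equations are smooth, with interior estimates of all orders, by [16] and the Schauder estimates.

By Lemma 3.4, $\{-4\rho<\eta<-\rho/2\}\subset NT$ for large wealth. There, $f-w^{-\gamma}\bar V$ is $O(\varepsilon^2)$ and solves a linear homogeneous parabolic equation with locally uniformly smooth coefficients. The Schauder estimates give the second assertion. □

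**3.4. Approximate convexity along rays.** In the next estimate, it is essential that $\varepsilon^{10/3}=o(\varepsilon^3)$.

**Proposition 3.6.** *For large $\omega$ and $|\eta|\le\rho$, there is a number $\varpi$ such that*
$$f(\omega+h,\eta)\ge f(\omega,\eta)+\varpi h-C\varepsilon^2h^2-C\varepsilon^{10/3}|h|,\qquad|h|\le1/8.\tag{3.10}$$
*The same holds for $G$. Where the derivative in $\omega$ exists, it can be taken as $\varpi$.*

**Proof.** The last two assertions follow from the first, since maximizers lie in $\{|\eta|\le\rho\}$. Let $z$ be the point $(\omega,\eta)$, and put $n=|z|^{2/3}$.

a) Choose a smooth positive function $\Psi$ on $\mathcal S_+\setminus\{0\}$, homogeneous of degree $\gamma-2$, such that $\partial_{e_j}\Psi<0$ on $\{\eta_j\ge0\}$ and $\bar L\Psi<0$ on edge $j$, for $j=B,S$. It suffices to prescribe its angular profile on these two disjoint cones and to make it very concave at the edges. For small $\rho$, we have $\bar L\Psi<0$ on $\{|\eta_j|\le2\rho\}$.

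Define the *core* as $\{\eta_B\le-2\rho,\ \eta_S\le-2\rho\}$, and the two *strips* as $\{-3\rho\le\eta_j\le-2\rho\}$. Put $\Theta=\bar V+a_0n^2\Psi$. If the constant $a_0>0$ is small, then, at points $\zeta$ with $|\zeta|\ge(1-\lambda)n/4$:

- $\mathcal L\Theta\le0$ outside the core;
- $\partial_{e_B}\Theta\le0$ and $\partial_{e_S}\Theta\le0$;
- both of these derivatives are at most $-C^{-1}|\zeta|^{\gamma-1}$ in the strips.

Indeed, the relative size of the perturbation is $t=a_0n^2/|\zeta|^2\le Ca_0$. On $\{|\eta_j|\le2\rho\}$, we have $\mathcal L\Theta\le(-C^{-1}t+Ct^2)|\zeta|^\gamma$. Near $\{\eta_j\ge0\}$, both $\bar V$ and $\Psi$ are nonincreasing along $e_j$. In all other cases, $\bar V$ satisfies the required inequality strictly.

b) Take a strategy from $z$ with $J\ge V(z)-|z|^{\gamma-2/3}$. Let $\tau$ be the minimum of $\tau_R$, the first time that $|Z|\le n$, and the time of first entry into the core. Up to $\tau$, the process $RZ$ and the segments of its trades stay in the set of points $\zeta$ considered in a).

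Call $\tau<\infty$ *good* if $\tau<\tau_R$, $|Z_\tau|>n$, and $Z_\tau$ lies in a strip. Otherwise, call it *bad*. If it is bad, there are three possibilities:

- $\tau=\tau_R$;
- $|Z_\tau|\le n$, in which case $(\Theta-\bar V)(R_\tau Z_\tau)\ge C^{-1}|Z_\tau|^\gamma$;
- the last trade crossed a whole strip, and so lowered $\Theta(RZ)$ by at least $C^{-1}|Z_\tau|^\gamma$.

Apply Itô's formula to $\Theta(RZ)$. Since $\Theta(z)-J\le C|z|^{\gamma-2/3}$, inequality (3.5) yields
$$E\Big[\int_0^\tau(R-1)\,dI+e^{-\delta\tau}|Z_\tau|^\gamma\Big(R_\tau-1+\mathbb I_{\rm bad}+\frac{n^2}{|Z_\tau|^2}\Big)\Big]\le C|z|^{\gamma-2/3}.\tag{3.11}$$
In particular, $E[e^{-\delta\tau}|Z_\tau|^{\gamma-2}]\le C|z|^{\gamma-2}$. By Hölder's inequality,
$$E[e^{-\delta\tau}|Z_\tau|^{\gamma-2/3}]\le C|z|^{\gamma-2/3}.\tag{3.12}$$

c) Write $1+(e^h-1)R=e^h\mu$, where $\mu=1+(1-e^{-h})(R-1)$. By (3.2) and (3.4),
$$V^h(z)\ge E\Big[\int_0^\tau\mu^\gamma dI+e^{-\delta\tau}\mu_\tau^\gamma\,V^{h+\log\mu_\tau}(Z_\tau)\Big].$$
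Here, $\mu^\gamma=1+\gamma h(R-1)+O(h^2(R-1))$ and $h+\log\mu=hR+O(h^2)$.

If $\tau$ is good, Lemma 3.5 shows that $V^{h+\log\mu_\tau}(Z_\tau)-V(Z_\tau)$ is a linear function of $h$ with slope $O(|Z_\tau|^{\gamma-2/3})$, up to an error $O(h^2|Z_\tau|^{\gamma-2/3})$. If $\tau$ is bad, this difference is $O(|h|n^{-2/3}|Z_\tau|^\gamma)$ by Lemma 3.3. Using (3.2), (3.11), and (3.12), we get
$$V^h(z)\ge J+\varpi'h-Ch^2|z|^{\gamma-2/3}-C|h|\,|z|^{\gamma-10/9},$$
where $\varpi'$ depends on the strategy and is bounded by $C|z|^{\gamma-2/3}$. Let $J\to V(z)$ along a sequence for which $\varpi'$ converges, and divide by $w^\gamma$. □

## 4. THE OPTIMAL POLICY FOR LARGE WEALTH

All statements in this section are for sufficiently large $\omega$.

**4.1. An approximate solution.** Let $f_0(\eta)$ be the smooth continuation of $w^{-\gamma}\bar V$ from $\eta\le0$ to $|\eta|\le\rho$ as a solution of $\mathcal N[f_0]=0$. By (2.5),
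$$\mathcal N[A]=-\tfrac12\sigma^2a\eta+O(\eta^2),\qquad f_0=A+\tfrac16a\eta^3+O(\eta^4),\tag{4.1}$$
where $a=2\gamma(1-\gamma)A\,|p^*-\pi|\,p^*(1-p^*)>0$. We may assume that $f_0'\ge a\eta^2/4$ for $|\eta|\le\rho$. Define $d=d(\omega)=d_0\varepsilon$ by
$$\tfrac23ad^3=\gamma A\varepsilon^3.\tag{4.2}$$

Let $L$ be the linearization of $\mathcal N$ at $f_0$. Its coefficients depend only on $\eta$. Take $\psi(\eta)=2+2\eta-\Lambda\eta^2$, with $\Lambda$ large and then $\rho$ small. For $|\eta|\le\rho$,
$$1\le\psi\le3,\qquad1\le\psi'\le3,\qquad L(\varepsilon^j\psi)\le-\varepsilon^j\quad(j=0,2,4).\tag{4.3}$$

**Lemma 4.1.** *There is a smooth function $U$ on $\{-\rho\le\eta\le0\}$ that is $O(\varepsilon^2)$ together with each of its derivatives and satisfies*
$$LU=0,\qquad U=f-f_0\ \text{ on }\eta=-\rho,\qquad U_\eta=-\tfrac12ad^2\ \text{ on }\eta=0.$$

**Proof.** Cut off the boundary data for small $\omega$. By Lemma 3.5, they are then $\varepsilon^2$ times functions on $\mathbb R$ that are bounded together with all their derivatives.

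First replace these functions by trigonometric polynomials, and look for a solution with $U/\varepsilon^2$ periodic in $\omega$. By (4.3), the maximum principle applied to $U/(\varepsilon^2\psi)$ bounds $\sup|U/\varepsilon^2|$ by a constant times the supremum of the polynomials. In particular, the two-point boundary problem for each Fourier mode has at most one solution, and hence is solvable. The same bound applies to the derivatives in $\omega$, and the equation then bounds all other derivatives.

Finally, approximate the data locally uniformly by trigonometric polynomials, with uniform bounds on the derivatives of each order, and pass to a subsequence. □

Extend $U$ to $\eta>0$ by its Taylor polynomial of degree five in $\eta$, and put
$$F=f_0+U,\qquad G_0(\omega)=F(\omega,-d(\omega)).$$
Then $\mathcal N[F]=O(\varepsilon^4)$ for $-\rho\le\eta\le C\varepsilon$. For $|\eta|\le C\varepsilon$,
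$$F_\eta=\tfrac12a(\eta^2-d^2)+\big[\tfrac16f_0^{(4)}(0)\eta^3+U_{\eta\eta}(\omega,0)\eta\big]+O(\varepsilon^4).\tag{4.4}$$
The bracket is $O(\varepsilon^3)$ and odd in $\eta$. Also, $F_\eta\ge a\eta^2/8-C\varepsilon^2|\eta|>0$ for $-\rho\le\eta\le-2d$.

Thus, $F(\omega,\cdot)$ increases up to $-d+O(\varepsilon^2)$, decreases up to $d+O(\varepsilon^2)$, and then increases. By (4.2) and the oddness of the bracket,
$$\max_{\eta'\le\eta}\big[F(\omega,\eta')-F(\omega,\eta)\big]=F(\omega,-d)-F(\omega,d)+O(\varepsilon^5)=\gamma A\varepsilon^3+O(\varepsilon^5).\tag{4.5}$$
Note also that $G_0'$ and $G_0''$ are $O(\varepsilon^2)$, and that $F_\omega=G_0'+O(\varepsilon^3)$ for $|\eta|\le C\varepsilon$.

**Proposition 4.2.** *We have $f=F+O(\varepsilon^4)$ for $-\rho\le\eta\le d$, and $G=G_0+O(\varepsilon^4)$. Every maximizer satisfies $\eta=-d+o(\varepsilon)$.*

**Proof.** Fix a large $\omega_1$. Then take $M$ large, and in particular so large that $M\varepsilon^4$ exceeds, at $\omega=\omega_1$, the difference between $f$ and each of the functions $F,F^+$ used below. For $\vartheta\ge0$, write $t=M\varepsilon^4+\vartheta$.

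a) Let $\vartheta\ge0$ be minimal such that $f\ge F-t\psi$ on $\{\omega\ge\omega_1,\ -\rho\le\eta\le d\}$. Suppose that $\vartheta>0$. Since $f-F=O(\varepsilon^2)$, equality holds at some point, and $t\le C\varepsilon^2$ there. This point has $\omega>\omega_1$ and $\eta>-\rho$.

If $\eta<d$, then (4.3) gives
$$\mathcal N[F-t\psi]\ge t-C\varepsilon^4-C\varepsilon^2t>0,$$
contrary to the viscosity property. If $\eta=d$, we trade to $\eta'=-d$. By (3.8) and (4.5),
$$f(\omega,d)\ge F(\omega,-d)-t\psi(-d)-\gamma A\varepsilon^3-C\varepsilon^5\ge F(\omega,d)-t\psi(d)+2dt-C\varepsilon^5.$$
For large $M$, this contradicts equality. So $\vartheta=0$.

b) By Lemma 3.4, maximizers satisfy $\eta\le C_1d$ for some $C_1\ge1$. Put
$$F_1=F(\omega,0)+ad^3\Big[-\frac14+\frac{(\eta/d-1)^2}{4C_1^2}\Big],\qquad F^+=\begin{cases}F,&-\rho\le\eta\le d,\\\min(F,F_1),&d\le\eta\le4C_1d.\end{cases}$$
For $s=\eta/d$ bounded, $F=F(\omega,0)+ad^3(s^3/6-s/2)+O(\varepsilon^4)$. This gives the following properties:

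- $F^+=F$ near $\eta=d$;
- $F^+\le F(\omega,0)$ on $[d,C_1d]$, while $G_0=F(\omega,0)+ad^3/3+O(\varepsilon^4)$;
- $F^+\ge F(\omega,0)+2ad^3$ at $\eta=4C_1d$;
- (4.5) also holds for $F^+$.

Moreover, (4.1) gives $\mathcal N[F_1]\le-\sigma^2ad/5$ for $d\le\eta\le4C_1d$.

Let $\vartheta\ge0$ be minimal such that $f\le F^++t\psi$ on $\{\omega\ge\omega_1,\ -\rho\le\eta\le4C_1d\}$. Suppose that $\vartheta>0$. As before, equality holds at a point with $\omega>\omega_1$, $\eta>-\rho$, and $t\le C\varepsilon^2$.

This point cannot have $\eta=4C_1d$: at a maximizer on the same line, $f$ is no smaller and $F^++t\psi$ is strictly smaller. It cannot lie in $NT$ either: one of $F+t\psi$ and $F_1+t\psi$ would touch $f$ from above with $\mathcal N<0$.

So, by Lemma 3.4, a trade of type $i$ is optimal at this point. It ends at some $\eta'$ with
$$-o(1)\le\eta'\le\min(\eta+C\varepsilon^3,\,3C_1d).$$
By (3.8),
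$$F^+(\omega,\eta')-F^+(\omega,\eta)\ge\gamma\varepsilon^3f(\omega,\eta')+t\big(\psi(\eta)-\psi(\eta')\big)-C\varepsilon^5.\tag{4.6}$$
The right side is at least $C^{-1}\varepsilon^3$. Between $\eta$ and $\eta'$, the slope of $F^+$ lies between $-C\varepsilon^2$ and $o(1)$. Hence, $\eta-\eta'\ge C^{-1}\varepsilon$.

Also, $\eta'\ge-3d$, since otherwise $F^+(\omega,\eta')$ is below all values to its right. Thus, $f(\omega,\eta')=A+O(\varepsilon^2)$. Now (4.5) and (4.6) give $M\varepsilon^5\le C\varepsilon^5$, which is false for large $M$. So $\vartheta=0$.

c) We have proved that $f\ge F-C\varepsilon^4$ for $\eta\le d$, and that $f\le F^++C\varepsilon^4$. The assertions about $G$ and the maximizers follow from the shape of $F^+$ on $[-\rho,C_1d]$. □

**4.2. The inner boundary of the trading region.** Maximizers can now be reached from every point with $\eta\ge0$. So, on $\{\eta\ge0\}$,
$$u:=f-\hat G\quad\text{satisfies}\quad0\le u\le C\varepsilon^3,\qquad NT=\{u>0\}.\tag{4.7}$$

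**Lemma 4.3.** *There is a constant $C_2$ such that $\Omega=\{-\rho\le\eta\le d-C_2\varepsilon^2\}$ is contained in $NT$. Moreover, the following hold.*

(i) *In $\Omega$, $f_\omega=F_\omega+O(\varepsilon^3)$ and $Df=DF+O(\varepsilon^3)$.*

(ii) *Every maximizer satisfies $\eta=-d+O(\varepsilon^2)$. For $\eta=-d+O(\varepsilon^2)$, we have $f=G+O(\varepsilon^5)$.*

(iii) *At points of $NT$ with $\eta=O(\varepsilon)$, we have $D^2f=a\eta+o(\varepsilon)$.*

(iv) *At points of $\Omega$ with $\eta=d+O(\varepsilon^2)$, we have $f=\hat G+O(\varepsilon^5)$.*

**Proof.** Apply (3.10) with $h=\pm\varepsilon$ and use Proposition 4.2. This gives $f_\omega=F_\omega+O(\varepsilon^3)$ in $NT\cap\{-\rho\le\eta\le d-d_0\varepsilon^2\}$. It also gives, almost everywhere,
$$G'=G_0'+O(\varepsilon^3),\qquad\hat G'=G_0'+O(\varepsilon^3).\tag{4.8}$$

By (3.8), Lemma 3.4, and Proposition 4.2, an optimal trade from a point with $-\rho\le\eta\le d/2$ would require
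$$F(\omega,\eta')-F(\omega,\eta)\ge(\tfrac23-o(1))ad^3.$$
By (4.4), the left side is at most $(\frac9{16}+o(1))ad^3$. So these points lie in $NT$.

Follow a vertical line from $\eta=-\rho$ up to the first value $\eta^\dagger$ at which it leaves $NT$ or reaches $d-d_0\varepsilon^2$. On this segment, $\varphi=f-F$ satisfies $|\varphi|\le C\varepsilon^4$ and, by (3.7),
$$|D^2\varphi|\le C\varepsilon^3+C|D\varphi|.$$
The mean value theorem and Gronwall's lemma give $D\varphi=O(\varepsilon^3)$.

If the line leaves $NT$ at $\eta^\dagger$, then (3.3), (4.7), and (4.8) give
$$Df(\eta^\dagger-)\ge Df(\eta^\dagger+)\ge\ell'G_0'-C\varepsilon^3.$$
The left side equals $F_\eta+\ell'G_0'+O(\varepsilon^3)$, so $F_\eta\ge-C\varepsilon^3$. As $\eta^\dagger\ge d/2$, (4.4) yields $\eta^\dagger\ge d-C\varepsilon^2$. This proves the inclusion $\Omega\subset NT$ and (i).

By (i), $f_\eta=F_\eta+O(\varepsilon^3)$ in $\Omega$. Together with (4.4) and Proposition 4.2, this gives (ii).

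For $\eta\ge0$, we have $f=G_0+O(\varepsilon^3)$. Difference quotients with step $\varepsilon^{3/2}$ and (3.3) show that $Df=O(\varepsilon^{3/2})$ for $d/2\le\eta\le C\varepsilon$. For $-C\varepsilon\le\eta\le d/2$, the same bound follows from (i). Now (3.7) and (4.1) give (iii).

Finally, follow the vertical line from a point as in (iv), with coordinate $\eta_0$. By (i), (iii), and (4.8), as long as the line stays in $NT$ and $\eta=O(\varepsilon)$,
$$u(\eta)\ge u(\eta_0)-C\varepsilon^3(\eta-\eta_0)+\tfrac14ad\,(\eta-\eta_0)^2,\qquad\eta\ge\eta_0.$$
If $u(\eta_0)/\varepsilon^5$ were sufficiently large, the right side would stay positive, so the line would stay in $NT$. At a fixed large multiple of $\varepsilon$, this would contradict the upper bound in (4.7). This proves (iv). □

**4.3. Absence of kinks.** The estimates obtained so far still allow $G'$ to have jumps of order $\varepsilon^3$. We now exclude them.

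**Proposition 4.4.** *The maximizer on each line is unique and depends smoothly on $\omega$. The function $G$ is smooth, and $G''=o(\varepsilon)$.*

**Proof.** a) Take any sequence $\omega_n\to\infty$, and put $\varepsilon_n=\varepsilon(\omega_n)$. Introduce coordinates $(t,\xi)$ by
$$\log x=s_n+\varepsilon_n^2t,\qquad\eta=\varepsilon_n\xi,$$
where $s_n$ is chosen so that $(t,\xi)=(0,-d_0)$ is the point $(\omega_n,-d(\omega_n))$.

There is a constant $C_3$ such that $\xi_n=d_0-C_3\varepsilon_n$ has the following property. For $(t,\xi)$ in any given bounded set and $n$ large, the points with $\xi\le\xi_n$ lie in $\Omega$, and Lemma 4.3(iv) applies on $\xi=\xi_n$.

The functions $(f-A)/\varepsilon_n^2$ are locally bounded. They solve the rescaled form of (3.7), which is uniformly parabolic as in Lemma 3.5. So all their derivatives are locally bounded in $\{\xi<d_0\}$.

By Lemma 4.3(i), the functions
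$$\kappa_n=\varepsilon_n^{-3}\big(f_\omega-G_0'(\omega_n)\big)$$
are locally bounded. Differentiating (3.7) in $\omega$ gives a linear equation for $\kappa_n$, with locally uniformly smooth coefficients. Its remaining terms, apart from those in $\partial_\xi^2\kappa_n$ and $\partial_t\kappa_n$, have coefficients tending to zero. By the Schauder estimates, a subsequence converges in $C^\infty_{\rm loc}(\{\xi<d_0\})$ to a solution of
$$\tfrac12\sigma^2\kappa_{\xi\xi}+b\kappa_t=0.\tag{4.9}$$
Here, $b\ne0$ is the value of $r-\bar c/x$ on the edge. By (3.10), $\kappa$ is nondecreasing in $t$. We will show that it is constant in $t$.

b) Write $\nabla_h^2\phi=\phi(\omega+h)+\phi(\omega-h)-2\phi(\omega)$, with $\eta$ fixed. For $N\ge1$, define
$$Q_N=\limsup_{\omega\to\infty}\ \varepsilon^{-5}\,\nabla^2_{N\varepsilon^2}G(\omega),\qquad q_n=\varepsilon_n^{-5}\,\nabla^2_{N\varepsilon_n^2}f.$$
By (4.8), $Q_N$ is finite. In this step and the next, $C$ does not depend on $N$, on the sequence, or on the bounded set considered. Only the index from which the estimates hold depends on them.

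Lemma 4.3(i) and (3.7) give, for $\xi\le\xi_n$,
$$|q_n|\le CN,\qquad|\partial_tq_n|\le C,\qquad|\partial_\xi^2q_n|\le C.$$
For the last bound, note that $f$, $f_\omega$, and $Df$ vary by $O(\varepsilon_n^3)$ among the three points of the difference.

Hence, along a further subsequence, $q_n$ converges locally uniformly, up to the boundary, to a bounded continuous function $q$ on $\{\xi\le d_0\}$. In the interior,
$$q(t,\xi)=\int_0^N\big[\kappa(t+s,\xi)-\kappa(t-s,\xi)\big]\,ds.\tag{4.10}$$
Thus, $q\ge0$ and $q$ solves (4.9).

On $\xi=\xi_n$, Lemma 4.3(iv) and (3.9) give $f=G-\gamma A\varepsilon^3+O(\varepsilon^5)$. There, $\varepsilon=\varepsilon_n(1+O(\varepsilon_n))$. By (4.8), replacing the step $N\varepsilon_n^2$ by $N\varepsilon^2$ changes the second difference of $G$ by $o(\varepsilon^5)$. Therefore,
$$q(t,d_0)\le Q_N+C\quad\text{for all }t.\tag{4.11}$$

Next, $\phi_n(t)=\varepsilon_n^{-5}f|_{\xi=\xi_n}$ has a derivative whose oscillation is at most $C$ on bounded sets, by Lemma 4.3(i). Since
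$$\int_{-t_0}^{t_0}q_n(t,\xi_n)\,dt=\int_{-N}^N(N-|s|)\big[\phi_n'(t_0+s)-\phi_n'(-t_0+s)\big]\,ds,$$
we obtain
$$\int_{\mathbb R}q(t,d_0)\,dt\le CN^2.\tag{4.12}$$

c) Fix $N$ and choose a sequence $\omega_n$ that realizes $Q_N$. By Lemma 4.3(ii), $q(0,-d_0)\ge Q_N-C$.

Let $T$ be the time at which $-d_0+\sigma W$ first reaches $d_0$. Since $q$ is a bounded solution of (4.9),
$$q(0,-d_0)=E\,q(bT,d_0).$$
The density of $T$ at $s$ is at most $Cs^{-3/2}$, and $P(T>s)\ge C^{-1}s^{-1/2}$ for $s\ge1$. By (4.11) and (4.12),
$$Q_N-C\le(Q_N+C)\,P(T\le s)+CN^2s^{-3/2}.$$
Hence, $Q_N\le C(s^{1/2}+N^2/s)$. Taking $s=N^{4/3}$, we get
$$Q_N\le CN^{2/3}.\tag{4.13}$$

d) Return to an arbitrary sequence and its limit $\kappa$. By (4.11), (4.13), and the maximum principle for bounded solutions of (4.9), $q\le CN^{2/3}$ everywhere. By (4.10) and the monotonicity of $\kappa$,
$$0\le(N-s)\big[\kappa(t+s,\xi)-\kappa(t-s,\xi)\big]\le CN^{2/3},\qquad0<s<N.$$
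Letting $N\to\infty$ shows that $\kappa_t=0$.

Since the sequence was arbitrary, we conclude that
$$f_{\omega\omega}=o(\varepsilon),\qquad Df_\omega=O(\varepsilon^2)\qquad\text{for }\eta=-d+O(\varepsilon^2).$$
At these points, $f_{\omega\eta}=Df_\omega-\ell'f_{\omega\omega}=o(\varepsilon)$. By Lemma 4.3(iii),
$$f_{\eta\eta}=D^2f-2\ell'Df_\omega+(\ell')^2f_{\omega\omega}-\ell''f_\omega=-ad+o(\varepsilon)<0.$$
Lemma 4.3(ii) now shows that the maximizer is unique. It is smooth by the implicit function theorem, and
$$G''=f_{\omega\omega}-f_{\omega\eta}^2/f_{\eta\eta}=o(\varepsilon).\qquad\square$$

**4.4. Proof of Theorem 2.2.** By Proposition 4.4, $\hat G$ is smooth and $\hat G''=o(\varepsilon)$. Also, $\hat G-A$ and $\hat G'$ are $O(\varepsilon^2)$.

Suppose that $u=f-\hat G>0$ at $(\omega_0,p_0)$. Maximize
$$u-\varepsilon(\omega_0)\big[(\omega-\omega_0)^2+(p-p_0)^2\big]$$
over $|\omega-\omega_0|\le1$, $0\le p\le1$. Since $u\le C\varepsilon^3$, a maximum point lies within $C\varepsilon$ of $(\omega_0,p_0)$. There $u>0$, so the point is in $NT$ and (T) applies. We conclude that $u=0$ for $\eta\ge C_4\varepsilon$, for some constant $C_4$. This includes the axis.

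Now fix a vertical line with large $x$. By Lemma 4.3(iii), $D^2u\ge ad/4$ wherever $u>0$ and $d/2\le\eta\le C_4\varepsilon$. A function that is strictly convex where it is positive cannot be positive between two zeros. Therefore, the zero set of $u$ in $\{\eta\ge0\}$ is a half-line $\{\eta\ge\eta^*(x)\}$, and
$$u\ge C^{-1}\varepsilon\,(\eta^*(x)-\eta)^2\qquad\text{for }d/2\le\eta\le\eta^*(x).\tag{4.14}$$

The function $\eta^*$ is lower semicontinuous because $\{u=0\}$ is closed. It is upper semicontinuous by (4.14) and the continuity of $u$. By (4.14) and Lemma 4.3(iv), $\eta^*=d+O(\varepsilon^2)$.

Carry out this construction for both edges. The curve $\eta_i=\eta^*(x)$ is the graph of a continuous function $\Gamma_i$ for large $x$, and we extend it linearly to the origin. Let $\Delta_i$ be the curve of maximizers. By Lemmas 3.4 and 4.3, all points of large wealth between the two graphs lie in $NT$. Beyond graph $i$, the remark following (3.9) shows that the only optimal trade is the one to $\Delta_i$. This proves (a) and (b).

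Finally, $|p-p^*|=p^*(1-p^*)|\eta|+O(\eta^2)$, and (4.2) gives $p^*(1-p^*)d_0=\beta_i$. This proves (c). □

**Remark 4.5.** If $m\ge r$, the proof of Lemma 3.5 applies in a neighborhood of the whole wedge, so $V$ is smooth throughout $NT$ for large wealth. Consume at the rate $V_x^{1/(\gamma-1)}$ and trade as in Theorem 2.2(b). By Itô's formula, $I_t+e^{-\delta t}V(Z_t)$ is then a martingale until $|Z|$ first falls to $Kk$, for $K$ large enough. So the band policy attains equality in the dynamic programming principle up to that time.

## 5. THE SELL REGION FOR SMALL WEALTH

In this section, $\delta>\alpha$, $k=1$, and $w=w_S$. The value of never trading is $A_0x^\gamma$, where
$$A_0=m_0^{\gamma-1}/\gamma,\qquad m_0=\frac{\delta-\gamma r}{1-\gamma}>r.$$
It is attained by consuming at the rate $m_0x$. The next lemma says that, when a future trade is worthwhile, the value grows along the ray strictly faster than homogeneity would give.

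**Lemma 5.1.** *If $V(z)>A_0x^\gamma$, then*
$$\liminf_{a\downarrow1}\frac{V(az)-a^\gamma V(z)}{a-1}>0.$$

**Proof.** Put $3\nu=V(z)-A_0x^\gamma$. Take a strategy with $J\ge V(z)-\nu$ and first trade at $\tau$. Since $E[I_\tau]\le A_0x^\gamma$, the expected utility after $\tau$ is at least $2\nu$.

As $\delta>\alpha$, the event $\{|Z_{\tau-}|>n\}$ contributes at most $Cn^{\gamma-1}|z|$ to this utility. Choose $n$ so that this is at most $\nu$. Outside that event, $R\ge1+1/(2n)$ after $\tau$. By (3.4),
$$V(az)\ge E\int_0^\infty(1+(a-1)R)^\gamma dI\ge a^\gamma J+\nu\Big[\Big(a+\frac{a-1}{2n}\Big)^\gamma-a^\gamma\Big].$$
Let $J\to V(z)$. □

**Proof of Theorem 2.3.** Define
$$S_1=\{z;\ w(z)\ge1,\ V(z)=A_0(w(z)-1)^\gamma\}.$$
This is the set where it is optimal to sell everything and never trade again. It is a closed subset of $S$. Since $V\ge A_0x^\gamma$, we have $(1-\lambda)y\ge1$ on $S_1$. By Theorem 2.2, $S_1$ is bounded and $(0,y)\in S$ for all large $y$. We show that $S_1$ contains $(0,y_0)$ and is relatively open in $S$.

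a) Put $x_0=\gamma/(1-\gamma)$ and $N=\gamma A_0x_0^{\gamma-1}$. The tangent to $A_0x^\gamma$ at $x_0$ is $N(x+1)$. Define
$$\Theta(z)=\varphi(x)+N(1-\lambda)y,\qquad\varphi(x)=\begin{cases}A_0x^\gamma,&x\le x_0,\\N(x+1),&x\ge x_0.\end{cases}$$
Then $Nw\le\Theta\le N(w+1)$, so no trade increases $\Theta$. Since $\delta>\alpha>r$, we also have $\mathcal L\Theta\le0$. Itô's formula, which needs only one derivative in $x$, gives $V\le\Theta$.

At $(0,y_0)$, we have $w=x_0+1$ and $\Theta=A_0x_0^\gamma$. Selling everything attains this value. Hence, $(0,y_0)\in S_1$.

b) Let $z=(x,y)\in S_1$ and $v=w(z)-1$. Since $V(z)>0$, we have $v>0$. For small $|h|$,
$$V(x,y+h)\ge A_0(v+(1-\lambda)h)^\gamma,$$
with equality at $h=0$. By semiconcavity (3.3), the difference of the two sides is $O(h^2)$.

Let $z'=(x',y')$ satisfy $w(z')=v$ and $y'\le y$. For $h>0$ and $a=1+(1-\lambda)h/v$, we have $ay'\le y+h$. So $az'$ is reached from $(x,y+h)$ by a sale, and
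$$V(az')\le a^\gamma A_0v^\gamma+O((a-1)^2)\qquad\text{as }a\downarrow1.\tag{5.1}$$
By Lemma 5.1, the only optimal sale from $z$ is therefore the one to $(v,0)$. By (3.1) and (5.1), there is also a constant $C_5$ such that
$$V(s,0)=A_0s^\gamma\ \ (s\le v),\qquad V(s,0)\le A_0s^\gamma+C_5(s-v)^2\ \ (s>v\text{ near }v).\tag{5.2}$$

No trade is optimal at $(s,0)$ for $s\le v$. Otherwise, its endpoint $z''$ would satisfy $V(z'')=A_0s^\gamma>A_0(x'')^\gamma$. Since $V(as,0)\ge V(az'')$ for $a\ge1$, Lemma 5.1 would contradict (5.2). By upper semicontinuity, $\mathcal MV(s,y)<A_0s^\gamma$ for $(s,y)$ in a neighborhood of $[0,v]\times\{0\}$.

c) We claim that $V\le A_0w^\gamma$ near $(v,0)$. Let $\theta>1$ solve $\frac12\sigma^2\theta(\theta-1)+\alpha\theta=\delta$. For small $\nu>0$, define on the strip $0\le x\le v+2\nu$
$$\Theta_1(x,y)=A_0x^\gamma+(4C_5+1)\big((x-v-\nu)^+\big)^2+My^\theta.$$
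We have $\mathcal L(A_0x^\gamma+My^\theta)=0$. Because $m_0>r$, the operator $\mathcal L$ is decreasing in the $x$-derivative near that function. So $\mathcal L\Theta_1\le0$ for small $\nu$, whatever $M$ is.

By b) and continuity, $\Theta_1\ge\mathcal MV$ in the strip for small $y$, and $\Theta_1\ge V$ on $x=v+2\nu$ for small $y$. If $M$ is large, both inequalities hold for all $y$. Apply Itô's formula up to the first trade or the first time that $X=v+2\nu$. With (3.2), this gives $V\le\Theta_1$ in the strip. Since $\theta>1$, near $(v,0)$ we get
$$V\le A_0x^\gamma+My^\theta\le A_0w^\gamma.$$

d) Suppose that $z_n\in S\setminus S_1$ and $z_n\to z\in S_1$. Let $z_n'$ be the endpoint of an optimal sale from $z_n$. Then $V(z_n')>A_0w(z_n')^\gamma$. Every limit point of $z_n'$ is the endpoint of an optimal sale from $z$, so $z_n'\to(v,0)$ by b). This contradicts c).

Thus, $S_1$ is a nonempty, compact, and relatively open subset of the unbounded set $S$. So $S$ is disconnected. On the axis $x=0$, the points just above the highest point of $S_1$ are not in $S$. No purchase is possible there, so they lie in $NT$. □
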